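# Non-oscillation of Time-Dependent Subgradient Flows and Nonlinear Lagrangian Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent on a nonlinear Lagrangian with growing penalty parameters is a time-dependent subgradient flow, and its trajectories may be unbounded. We consider locally Lipschitz potentials that are definable, jointly in time and space, in a polynomially bounded o-minimal structure, for example semialgebraic ones. We prove that every definable function of time and position is eventually monotone along every trajectory, bounded or not. Thus the conclusions of Łojasiewicz's theorem, Thom's gradient conjecture and the finiteness conjecture all hold for these time-dependent potentials. For programs with data of this kind, a continuous-time nonlinear Lagrangian method, started at a feasible point with a large enough penalty, produces approximate KKT points of vanishing tolerance. The violated constraints stabilize, the multipliers become monotone, and the points converge or escape in a definite direction. Neither a constraint qualification nor an optimal solution is needed.

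**Key words:** Nonlinear Lagrangian, Approximate KKT condition, Time-dependent gradient flow, Non-oscillation, O-minimal structure

## 1. Introduction

Penalty and Lagrangian methods replace a constrained program by a family of unconstrained ones. Huang and Yang [8] studied this replacement for programs that may have neither an optimal solution nor Lagrange multipliers. For each $\epsilon>0$, their Proposition 4.5 provides a point, a set of slightly violated constraints and a multiplier vector that satisfy the KKT conditions up to precision $\epsilon$. It does not relate the objects obtained for different $\epsilon$. A method, however, follows one path, descending while the penalty grows, and one wants to know whether this path settles down. Does it converge, or escape in a definite direction? Do the violated constraints stop changing? Do the multipliers have limits?

In continuous time the path solves
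$$\dot x(t)\in-\partial_xF(t,x(t))-N_X^C(x(t)).\tag{1.1}$$
For potentials independent of $t$, such questions have a long history. Bounded gradient trajectories of analytic and definable functions have finite length (Łojasiewicz [11], Kurdyka [9]). Thom's conjecture that the secants converge was proved by Kurdyka, Mostowski and Parusiński [10]; see [4] for the behavior at infinity. The stronger finiteness conjecture of Moussu and Kurdyka [10, Section 2] asserts that a trajectory cannot enter and leave a subanalytic set infinitely often. Proofs have recently appeared for analytic potentials [14] and for potentials in arbitrary o-minimal structures [15]. The latter paper also reports a result for Clarke subgradient trajectories in polynomially bounded structures.

When $F$ depends on $t$, the energy need not decrease, and the extended field $(1,-\nabla_xF)$ is in general not a Euclidean gradient. The closest result known to us is the finite length of bounded trajectories of tame sweeping processes [2]. For discrete methods with varying parameters, there are convergence results under additional assumptions [13], as well as counterexamples [12].

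We prove that **no trajectory of (1.1) oscillates** when $F$ is locally Lipschitz and $F$ and the closed set $X$ are definable in a polynomially bounded structure (Theorem 4.1). The trajectory need not be bounded, and $F(t,\cdot)$ need not converge or vary monotonically. For such data, all three questions above have a positive answer, with infinite limits allowed for the multipliers. The autonomous case is not claimed as new, and no result of [4,14,15] is used.

The proof compares the distances from the trajectory to moving definable sets, by induction on their dimension. It uses two local Lyapunov functions, one inside a tube around the set and one outside. The coordinates are chosen so that both are monotone functions of the same energy on the boundary of the tube.

Section 2 collects the tools. Section 3 constructs the Lyapunov functions, and Section 4 proves the main theorem. Section 5 returns to approximate KKT conditions, and Section 6 concludes.

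## 2. Preliminaries

Fix a polynomially bounded o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets. *Definable* refers to this structure. We use $C^k$ cell decomposition, definable choice, dimension theory and the monotonicity theorem with parameters [5,6]. In particular, the curves of a bounded definable family have uniformly bounded length.

We write $|\cdot|$ for Euclidean norms and $S_t=\{y:(t,y)\in S\}$ for slices. The letter $M$ denotes constants that may change from line to line.

Throughout, $O\subset R\times R^n$ is open, $X\subset R^n$ is closed, $F:O\to R$ is locally Lipschitz, and all three are definable. Subdifferentials and normal cones are those of Clarke.

**DEFINITION 2.1** *A trajectory is a locally absolutely continuous map $x:[t_0,\infty)\to X$, with graph in $O$, that satisfies (1.1) almost everywhere. It is non-oscillating if, for every definable $S\subset R^{1+n}$, either $(t,x(t))\in S$ for all large $t$ or $(t,x(t))\notin S$ for all large $t$.*

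For $(t,x)\in O$ with $x\in X$, put
$$\Lambda(t,x)=\partial F(t,x)+\{0\}\times N_X^C(x).$$
This map is definable and has nonempty values. By [1, Proposition 2.3.16], along a trajectory there is, for almost every $t$, a number $\tau$ with $(\tau,-\dot x)\in\Lambda(t,x)$.

**PROPOSITION 2.1** *Along every absolutely continuous curve $(t,x)$ in $O\cap(R\times X)$, almost everywhere,*
$$F'=\tau t'+\xi\cdot x'\qquad\forall(\tau,\xi)\in\Lambda(t,x).$$

*Proof.* Locally Lipschitz definable functions satisfy this chain rule with their Clarke subdifferentials [3, Section 5]. Apply it to $F$ and to the distance function of $X$. The latter vanishes along the curve, and its subdifferential generates $N_X^C$ [1, Proposition 2.4.2]. □

Polynomial boundedness enters only through the next estimate.

**PROPOSITION 2.2** *(i) If $A(z,\lambda)$ is definable, with $\lambda\in R$, there are finitely many definable functions $\theta_i(z)$ off whose graphs*
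$$|\partial_\lambda A|\,\min_i|\lambda-\theta_i(z)|\le M|A|.$$
*(ii) If $A(t,y)$ is definable, there is a closed nowhere dense definable set $N$ off which $A$ is $C^1$ and $|A_y|\le M|A|/\operatorname{dist}(y,N_t)$.*

*Proof.* The preparation theorem [7] covers the domain by finitely many definable sets, on each of which
$$A=|\lambda-\theta(z)|^\alpha a(z)v(z,\lambda),\qquad |v-1|<1/2,$$
with $\alpha$ constant and $\theta,a,v$ definable. Include the functions $\theta$ among the $\theta_i$. Add more, so that between consecutive points $\theta_i(z)$ a single formula holds, $v$ is $C^1$ in $\lambda$, and $v$ and $|v_\lambda|$ are monotone. Integrating in the direction in which $|v_\lambda|$ increases gives $|v_\lambda|\min_i|\lambda-\theta_i|\le1$. Logarithmic differentiation gives (i). For (ii), apply (i) to each coordinate of $y$. □

**DEFINITION 2.2** *A generic filter on $R^{1+q}$ is an ultrafilter $\mathfrak q$ in the Boolean algebra of definable sets that has no nowhere dense member. A property holds generically if it holds on some member.*

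A definable function is generically $C^2$ and of constant sign, and it has a limit in $[-\infty,\infty]$ along $\mathfrak q$.

## 3. Moving Coordinates and Local Lyapunov Functions

Let $\mathfrak q$ be a generic filter on the space of points $b=(t,y)\in R^{1+q}$, where $q=0$ is allowed. Let $\sigma(b)=(s(b),\rho(b))\in R^n\times(0,\infty)$ be definable. We represent a point as $x=s(b)+\rho(b)w$, and set
$$\hat w=\big(w,\tfrac12(|w|^2-1)\big),\qquad U=s_y+w\rho_y .$$
A *state over $b$* is a tuple $(b,w,\tau,\xi)$ with $(\tau,\xi)\in\Lambda(t,s+\rho w)$ and
$$|w|\le3,\qquad \sigma_y^T\hat w=0.\tag{3.1}$$
Its *energy* is
$$C=F(t,s+\rho w)+\rho\,\sigma_t\cdot\hat w.$$

**DEFINITION 3.1** *The pair $(\sigma,\mathfrak q)$ is a chart if*

*(i) $\sigma_y$ is generically bounded;*

*(ii) generically there are states over $b$, and $|Uh|\ge|h|/2$ at each of them, for all $h\in R^q$;*

*(iii) for every nowhere dense definable $N$, generically $\operatorname{dist}(y,N_t)\ge\rho/2$.*

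*An arc is an absolutely continuous curve $(b(t),w(t))$ on a compact interval, with $b(t)=(t,y(t))$, that satisfies (3.1) and for which $x=s+\rho w$ solves (1.1).*

Fix a chart. All statements in this section concern states and arcs over an open set $B\in\mathfrak q$. We shrink $B$ finitely many times without further mention.

By Proposition 2.2(ii) and condition (iii), for each definable $A$, each bounded definable $\zeta$ and each $\delta>0$, generically
$$\rho|A_y|\le M_A|A|,\qquad \rho|\zeta_y|\le\delta.\tag{3.2}$$
The second inequality follows from the first, applied to $\zeta-\lim_{\mathfrak q}\zeta$. In particular, $\rho|\sigma_{yy}|\le1$. Condition (ii) also gives $|\sigma_yh|\ge|h|/8$.

The derivative of $\sigma_y^T\hat w$ in $w$ is $U^T$, so the equation in (3.1) defines a manifold near each state. Let $\Pi$ be the orthogonal projection onto $\ker U^T$. Each $h\in R^{1+q}$ has a unique tangent lift $(h,w_h)$ with $\Pi w_h=0$.

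Differentiate $C$ formally, using $(\tau,\xi)$ as the derivative of $F$. On tangent vectors the result has the form
$$dC(h,w')=\beta\cdot h+\rho^2u\cdot w',\qquad u\in\ker U^T.\tag{3.3}$$
This defines $\beta=(\beta_t,\beta_y)$ and $u$ as definable functions of the state. By Proposition 2.1, (3.3) gives the true derivative of $C$ almost everywhere along absolutely continuous curves $(b,w)$ that carry states. On an arc we always use a state with $\xi=-\dot x$, and a dot denotes the total derivative.

**PROPOSITION 3.1** *Almost everywhere on an arc,*
$$\Pi\dot w=-u,\qquad |\dot w+u|\le M|\dot\sigma_y|,\qquad |\sigma_y^T\dot\sigma+\beta_y|\le M\rho|\dot\sigma_y|.\tag{3.4}$$

*Proof.* Fix a time and regard $e=\dot b$ as a constant vector. Let $h\in\{0\}\times R^q$. Subscripts $e$ and $h$ on $\sigma,s,\rho$ denote directional derivatives. Put $U_e=s_e+\rho_ew$ and $U_h=s_h+\rho_hw$.

On the manifold (3.1) we have $C=F+\rho\,\sigma_e\cdot\hat w$. Hence, for a tangent vector $(h,w')$,
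$$dC(h,w')=\xi\cdot(U_h+\rho w')+\rho_h\,\sigma_e\cdot\hat w+\rho\,\sigma_{eh}\cdot\hat w+\rho\,U_e\cdot w'.$$
Here $\xi=-U_e-\rho\dot w$. The identity $\sigma_h\cdot\hat w=0$ and its derivative along the arc give
$$U_e\cdot U_h=\sigma_e\cdot\sigma_h+\rho_h\,\sigma_e\cdot\hat w,\qquad \dot w\cdot U_h=-\sigma_{eh}\cdot\hat w.$$
The second equality shows that $|(I-\Pi)\dot w|\le M|\dot\sigma_y|$. Substitution yields
$$dC(h,w')=-\sigma_e\cdot\sigma_h+2\rho\,\sigma_{eh}\cdot\hat w-\rho^2\dot w\cdot w'.$$
Taking $h=0$ proves the first two assertions. For the third, take $w'=w_h$, and use $\Pi w_h=0$ and $|w_h|\le M|\sigma_{yy}||h|\le M|h|/\rho$. □

**PROPOSITION 3.2** *Let $Z$ be a definable set of states. Let $\Phi(b,c)$ be definable, and $C^1$ near $(b,C)$ for every state in $Z$. Evaluating at $(b,C)$, put*
$$\beta^\Phi=\Phi_b+\Phi_c\beta,\qquad H=|\Phi|+\rho^2|\Phi_c||u|.$$
*There is a $C^1$ vector function $\chi(b)$ with $\rho|\chi_y|$ bounded such that, generically on $Z$,*
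$$|\beta^\Phi\cdot h|\le H\,|d\chi\,h|\qquad\forall h\in R^{1+q}.\tag{3.5}$$
*If $1\le\Phi\le M$ on $Z$, then $\chi$ can be taken bounded and definable.*

*Proof.* Consider a definable section $b\mapsto z(b)\in Z$ over an open set, and let $A(b)$ be the value of $\Phi$ on it. Off a nowhere dense set, (3.3) gives
$$\beta^\Phi=dA-\rho^2\Phi_c\,u\cdot dw,$$
and $dA=0$ wherever $A=0$. Thus (3.5) holds on this section, off a nowhere dense set, with $\chi_z=(\log|A|,w)$. The first entry is read as $0$ where $A=0$.

By definable choice, it follows that generically $\beta^\Phi=0$ at all states with $H=0$. Let $\Gamma_b$ be the set of vectors $\beta^\Phi/H$ at the remaining states of $Z$ over $b$.

Suppose that $\Gamma_b$ is unbounded for all $b$ in a cube. Choose sections $z_K$, definable in $(K,b)$, with $|\beta^\Phi|/H\ge K$. Apply Proposition 2.2(i) to each coordinate of $b$, with $K$ as a parameter. It gives $|d\chi_{z_K}|\le M$ on at least half of the cube, with $M$ independent of $K$. This is impossible for large $K$. So $\Gamma_b$ is generically bounded.

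If $\Gamma_b\subset\{0\}$ generically, take $\chi=0$. Otherwise choose definable sections $z_1,\dots,z_j$ whose vectors form a basis of the span of $\Gamma_b$, with volume at least half the supremum over such bases. By Cramer's rule, every element of $\Gamma_b$ has coordinates of modulus at most $2$ in this basis. A constant multiple of $(\chi_{z_1},\dots,\chi_{z_j})$ therefore satisfies (3.5), and (3.2) bounds $\rho|\chi_y|$. If $1\le\Phi\le M$, use $A$ in place of $\log|A|$. □

By (3.3)–(3.5), at almost every time at which the state of an arc is in $Z$,
$$\dot\Phi\le\big(|\Phi|+\rho^2|\Phi_c||u|\big)|\dot\chi|-\rho^2\Phi_c|u|^2.\tag{3.6}$$

**PROPOSITION 3.3** *For every chart there are $B\in\mathfrak q$, definable $C^1$ functions $c_1<\dots<c_l$ on $B$, and definable maps $\Psi:B\times R\to R$ and $\iota:B\times R\to\{1,\dots,l\}$ such that*

*(i) each $c_i(b)$ lies between the infimum and the supremum of $C$ on the states over $b$;*

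*(ii) $\Psi$ is bounded, and nondecreasing in its last variable;*

*(iii) on every arc over $B$, the index $i(t)=\iota(b,C)$ is nonincreasing, and $\psi(t)=\Psi(b,C)$ satisfies, for $t_1\le t_2$,*
$$i(t_1)-i(t_2)+\int_{t_1}^{t_2}\Big(|\dot w|+\frac{|\dot y-W_{i(t)}(b)|}{\rho}\Big)dt\le\psi(t_1)-\psi(t_2),\tag{3.7}$$
*where $W_i=-(\sigma_y^T\sigma_y)^{-1}(\sigma_y^T\sigma_t+\nabla_yc_i)$.*

*Proof.* *Step 1: critical levels.* We select a point of nearly least slope on each level, as in Kurdyka's proof of his inequality [9]. Let $\gamma(b,c)$ be the infimum of $\rho^2|u|$ on the states over $b$ with $C=c$.

For fixed $b$, a definable curve of states parametrized by $c=C$ satisfies $1=\rho^2u\cdot w_c$ at all but finitely many points. Hence $\gamma(b,\cdot)$ has finitely many zeros. Otherwise, curves with $\rho^2|u|\le1/K$ over a fixed interval would form a bounded definable family of unbounded length.

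Where $0<\gamma<\infty$, choose definably a state with $\rho^2|u|\le2\gamma$, and call its $w$-component $w^*(b,c)$. Put $w^*=0$ elsewhere, and define
$$\Psi_0(b,c)=1+2\sum_j\int_{-\infty}^c|\partial_cw_j^*|.$$
This is a sum of boundedly many increments over intervals of monotonicity. So it is bounded and definable, and it is continuous and nondecreasing in $c$. Moreover, $\gamma\,\partial_c\Psi_0\ge1$ for all but finitely many $c$ with $\gamma<\infty$.

Cell decomposition and Proposition 2.2(i), applied to $\Psi_0$, give functions $c_1<\dots<c_l$ such that, at states with $C\notin\{c_1,\dots,c_l\}$, the function $\Psi_0$ is $C^1$ near $(b,C)$ and
$$\rho^2|u|\,\partial_c\Psi_0\ge1,\qquad \min_i|C-c_i|\le M_0\rho^2|u|.\tag{3.8}$$
Add the infimum and supremum of $C$ over $b$ to the list when they are finite, and discard the $c_i$ outside this range. This preserves (3.8) and gives (i).

*Step 2: layers with a single approximate velocity.* Let $c_j$ be nearest to $C$. Proposition 3.2 for $\Phi=c-c_j$, together with (3.8), gives $|\beta_y-\nabla_yc_j|\le M\rho|u|$. Since
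$$\sigma_y^T\sigma_y(\dot y-W_j)=\sigma_y^T\dot\sigma+\nabla_yc_j,$$
it follows from (3.4) that
$$|\dot y-W_j|\le M\rho(|u|+|\dot\sigma_y|).\tag{3.9}$$

Put $\Delta_i=(c_{i+1}-c_i)/\rho^2$. In the middle third of $[c_i,c_{i+1}]$, (3.8) gives $|u|\ge\Delta_i/(3M_0)$. Apply (3.6) there to $\Phi_i=1+(c-c_i)/(c_{i+1}-c_i)$. We obtain one bounded definable vector function $\zeta^0$, which we take to include the entries of $\sigma_y$, such that in each middle third
$$\dot\Phi_i\le\frac{|u|}{\Delta_i}\big(|\dot\zeta^0|-|u|\big).\tag{3.10}$$

Let $D_j=\partial_t+W_j\cdot\nabla_y$ and $\omega_j=|D_j\zeta^0|$. By (3.2) and (3.9), $|\dot\zeta^0|\le\omega_j+\frac13(|u|+|\dot\zeta^0|)$ when $c_j$ is nearest to $C$. Hence
$$|\dot\zeta^0|\le\tfrac32\omega_j+\tfrac12|u|,\qquad |\dot w|+|\dot y-W_j|/\rho\le M(|u|+\omega_j).\tag{3.11}$$

Call the $i$-th gap *wide* if generically $\Delta_i\ge9M_0\max\{\omega_i,\omega_{i+1}\}$. By (3.10) and (3.11), $\dot\Phi_i\le0$ in the middle third of a wide gap. So no arc can pass from $C\le(c_i+c_{i+1})/2$ to $C>(c_i+c_{i+1})/2$.

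If the gap is not wide, then (3.2), applied to $c_{i+1}-c_i$, gives
$$|W_i-W_{i+1}|\le M\rho\Delta_i\le M\rho\max\{\omega_i,\omega_{i+1}\}.$$
Since $\rho|\zeta^0_y|$ is generically as small as we wish, $\omega_i$ and $\omega_{i+1}$ are then within a factor $2$ of each other.

The midpoints of the wide gaps divide $B\times R$ into *layers*, each midpoint being assigned to the layer below it. In each layer fix one of its functions $c_i$, and let $\iota=i$ there. The index is nonincreasing on arcs. Writing $W,D,\omega$ for $W_i,D_i,\omega_i$, we have throughout that layer
$$|\dot w|+|\dot y-W|/\rho\le M(|u|+\omega).\tag{3.12}$$

*Step 3: a Lyapunov function in one layer.* Call a definable function $\nu(b)\ge0$ *negligible* if generically $\nu\le|D\zeta|$ for some bounded definable vector function $\zeta$. Sums and positive constant multiples of negligible functions are negligible. So are $\omega$ and the positive function $D(t/\sqrt{1+t^2})$.

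By (3.2) and (3.12), for every bounded definable $\zeta$ and every $\delta>0$,
$$|\dot\zeta-D\zeta|\le\delta(|u|+\omega).\tag{3.13}$$
In particular, $|\dot\zeta|\le\nu+\delta|u|$ for some negligible $\nu$.

By (3.6), (3.8) and (3.13), there is a negligible $\nu_1>0$ such that
$$\dot\Psi_0\le\rho^2|u|\,\partial_c\Psi_0\,\big(\nu_1-\tfrac34|u|\big)$$
off the levels $c_j$. Thus $\dot\Psi_0\le-|u|/2$ there whenever $|u|\ge4\nu_1$.

Consider the closed $\rho^2\nu_1$-neighborhood of
$$\{c:\gamma(b,c)<4\rho^2\nu_1\}\cup\{c_1,\dots,c_l\}.$$
Generically it is a union of finitely many disjoint intervals $[e_j,e_j+\rho^2\eta_j]$, with $e_j$ and $\eta_j>0$ definable and $C^1$. Since $\Psi_0$ is bounded and $\gamma\,\partial_c\Psi_0\ge1$, we have $\eta_j\le M\nu_1$. Outside these intervals, $\dot\Psi_0\le-|u|/2$.

On the $j$-th interval, apply (3.6) to $G_j=1+(c-e_j)/(\rho^2\eta_j)$. Choose a negligible $\nu_2\ge\max_j\eta_j$ such that the resulting functions $\chi$ satisfy $|\dot\chi|\le\nu_2+|u|/8$. With $\kappa_j=\eta_j/\nu_2\le1$, we get
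$$\kappa_j\dot G_j\le\Big(2+\frac{|u|}{\nu_2}\Big)\Big(\nu_2+\frac{|u|}8\Big)-\frac{|u|^2}{\nu_2}\le3\nu_2-\frac{|u|}2.$$

Define $\Psi_1$ to be $\kappa_jG_j$ on the $j$-th interval and $\Psi_0$ on the complementary intervals, adding on each interval a bounded definable function of $b$ so that $\Psi_1$ is continuous in $c$. It is bounded, definable, nondecreasing in $c$, and locally Lipschitz near $(b,C)$ for each state. Applying (3.13) to the $\kappa_j$ and to the added functions gives
$$\dot\Psi_1\le\nu_3-|u|/3$$
almost everywhere in the layer, with $\nu_3$ negligible.

Choose a bounded definable $\zeta$ with $|D\zeta|\ge\nu_3+\omega$. The components of $D\zeta$ generically have constant signs. So a signed sum $\varphi$ of the components of $\zeta$ satisfies $D\varphi\ge\nu_3+\omega$. By (3.13),
$$\frac d{dt}(\Psi_1-\varphi)\le-\tfrac14(|u|+\omega).$$

Finally, on the layer with index $i$, put $\Psi=M_1(\Psi_1-\varphi)+M_2i$, using the functions constructed for that layer. By (3.12), a large $M_1$ gives (3.7) within each layer. A sufficiently large $M_2$ then gives (ii) and covers the finitely many changes of layer. □

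## 4. Non-oscillation of Trajectories

Fix a trajectory $x(t)$. A *moving set* is a definable $\Sigma\subset R\times R^n$ whose slices are closed and nonempty for large $t$. Its *dimension* means that of these slices. Put
$$r_\Sigma(t)=\operatorname{dist}(x(t),\Sigma_t).$$
Let $k_0\le n$ be the least dimension of a moving set for which $r_\Sigma$ is eventually zero.

**PROPOSITION 4.1** *If $\Sigma$ is a moving set of dimension $k<k_0$, then $r_\Sigma>0$ eventually, and $r_{\Sigma'}/r_\Sigma$ has a limit in $[0,\infty]$ for every moving set $\Sigma'$.*

*Proof.* We use induction on $k$ and write $r=r_\Sigma$. Since $k<k_0$, $r$ is not eventually zero.

*Step 1: reductions.* The conclusion is preserved under finite unions. Apart from a set with slices of smaller dimension, $\Sigma$ is a finite union of sets with slices $\operatorname{cl}s(t,\Omega_t)$. Here $\Omega\subset R^{1+k}$ is open and, after a permutation of coordinates, $s(t,y)=(y,\phi(t,y))$ is definable and $C^2$ with $s_y$ bounded. To see this, split the smooth part of $\Sigma$ according to the largest Plücker coordinate of the tangent plane of $\Sigma_t$, and decompose into cells. We may therefore assume that $\Sigma$ is one such set.

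For a moving set $\Sigma'\subset\Sigma$ of smaller dimension, $r/r_{\Sigma'}$ has a limit in $[0,1]$ by induction. If some such limit is positive, the conclusion for $\Sigma$ follows from that for $\Sigma'$. So assume that all these limits are zero.

*Step 2: the nearest point.* Let $y(t)$ consist of the first $k$ coordinates of any point of $\Sigma_t$ nearest to $x(t)$, and put $a(t)=(t,y(t))$. For a nowhere dense definable $N\subset R^{1+k}$, put $\ell_N(t,y)=\operatorname{dist}(y,N_t)$. We claim that
$$\ell_N(a(t))>0\ \text{ eventually},\qquad r(t)/\ell_N(a(t))\to0.\tag{4.1}$$

For $k=0$, the slices $N_t$ are eventually empty. For $k\ge1$, enlarge $N$ so that it is closed, contains $\partial\Omega$, and has slices meeting $\Omega_t$ for large $t$. The points of $\Sigma_t$ that project into $N_t$ form a moving set $\Sigma'$ of smaller dimension. Lifting by $s$ a shortest segment from $y(t)$ to $N_t$ gives $r_{\Sigma'}\le r+M\ell_N(a(t))$. This proves (4.1).

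By (4.1) and Proposition 2.2(ii), the ball $|y'-y(t)|\le2r(t)$ eventually lies in $\Omega_t$, and $r|s_{yy}|\to0$ uniformly on it. So $|x(t)-s(t,y')|^2$ has a positive definite Hessian there, and the nearest point is unique. Uniqueness gives continuity of $y(t)$, and the implicit function theorem gives local absolute continuity. Moreover, $s_y^T(x-s)=0$ at $a(t)$.

The continuous curve $a(t)$ eventually avoids the boundary of each definable set. Hence the definable sets that eventually contain it form a generic filter $\mathfrak p$. By a *scale* we mean a positive definable function on a member of $\mathfrak p$.

*Step 3: inner charts.* Let $\rho$ be a scale, put $\lambda(t)=r(t)/\rho(a(t))$, and suppose that
$$\limsup\lambda>0,\qquad \liminf\lambda<2.$$
Each $\rho/\ell_N$ has a limit along $\mathfrak p$, and by (4.1) this limit is zero. So every member of $\mathfrak p$ eventually contains the ball
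$$\{(t,y'):|y'-y(t)|\le\rho(a(t))\}.$$
By Proposition 2.2(ii), $\rho_y$, $\rho\rho_{yy}$ and $\rho s_{yy}$ tend to zero along $\mathfrak p$, and hence uniformly on these balls.

For $\sigma=(s,\rho)$, the equation in (3.1) at $b=(t,y')$ reads
$$s_y^T(x-s)+\frac{\nabla_y\rho}{2\rho}\big(|x-s|^2-\rho^2\big)=0.\tag{4.2}$$
Suppose that $t$ is large and $\lambda(t)\le2$. Substitute $y'=y(t)+\rho(a(t))z$ and divide by $\rho(a(t))$. On $|z|\le1$, the left side differs by $o(1)$ in $C^1$ from $-(s_y^Ts_y)(a(t))z$. So (4.2) has a unique solution in this ball. It is nondegenerate and satisfies $z=o(1)$.

We obtain locally absolutely continuous coordinates $(b(t),w(t))$ at these times, with
$$|w|=\lambda+o(1),\qquad \rho(b(t))/\rho(a(t))\to1,\qquad b(t)=a(t)\ \text{ if }\lambda(t)=1.\tag{4.3}$$
Every member of $\mathfrak p$ thus contains a point carrying a state, so states exist generically. Since $|s_yh|\ge|h|$ and $\rho_y\to0$, the pair $(\sigma,\mathfrak p)$ is a chart. We call it the *inner chart* of $\rho$.

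Suppose now that $0<\limsup\lambda<\infty$ for some scale. Multiply $\rho$ by a constant so that $\limsup\lambda=1$. The inner coordinates then exist for all large $t$, and (3.7) shows that $w(t)$ has a limit $w_\infty$. Hence $\lambda\to1$, and for every moving set $\Sigma'$,
$$\frac{r_{\Sigma'}(t)}{\rho(b)}=\frac{\operatorname{dist}(s(b)+\rho(b)w_\infty,\Sigma'_t)}{\rho(b)}+o(1).\tag{4.4}$$
The fraction on the right is a definable function of $b=b(t)$, so it has a limit. This proves the proposition in this case.

*Step 4: the outer chart.* In the remaining case, let $\mathcal R$ be the set of scales with $\limsup r/\rho=\infty$. Every other scale satisfies $r/\rho\to0$. Both classes are invariant under multiplication by positive constants.

A *band* is a set
$$\{(a,r):a\in A,\ \rho_1(a)<r<\rho_2(a)\},$$
where $A\in\mathfrak p$, $\rho_1\in\mathcal R\cup\{0\}$, and $\rho_2$ is either $+\infty$ or a scale outside $\mathcal R$. By cell decomposition, the definable sets containing a band form a generic filter $\mathfrak q$ on $R^{2+k}$.

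Take $(y,r)$ as the spatial base variable, and put $\sigma(a,r)=(s(a),r)$. Then (3.1) says that $s_y^Tw=0$ and $|w|=1$, and $U=(s_y,w)$. Whenever $r(t)>0$, the trajectory has coordinates
$$b=(a(t),r(t)),\qquad w=(x-s(a))/r.$$
It visits every band, so conditions (i) and (ii) of Definition 3.1 hold.

To check (iii), let $N$ be nowhere dense and definable. It lies in the union of a set $N'\times R$, with $N'$ nowhere dense, and finitely many graphs $r=\theta_j(a)$. Enlarge $N'$ so that Proposition 2.2(ii) holds for all the $\theta_j$. On a suitable band, $r/\ell_{N'}$ is as small as we wish and $\theta_j(a)\notin[r/4,4r]$. For $|y'-y|\le r/2$, we then have $(t,y')\notin N'$, and $\theta_j(t,y')$ differs from $\theta_j(t,y)$ by a factor in $[1/2,2]$. So $\theta_j(t,y')\notin[r/2,2r]$, which proves (iii).

Apply Proposition 3.3 to this *outer chart*, with $B$ a band with edges $\rho_1,\rho_2$. Eventually $r(t)<\rho_2(a(t))$. It suffices to prove that
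$$r(t)>\rho(a(t))\ \text{ eventually, for every }\rho\in\mathcal R\cup\{0\}.\tag{4.5}$$
Indeed, $b(t)$ then eventually lies in every band, $w(t)$ converges by (3.7), and (4.4) for the outer chart completes the proof.

*Step 5: proof of (4.5) if $\mathcal R\ne\emptyset$.* Take any $\rho\in\mathcal R$ with $\rho\ge4\rho_1$, and put $\lambda=r/\rho(a)$. It is enough to show that $\lambda\ge1/2$ eventually. Suppose otherwise.

Call a bounded maximal open time interval on which $\lambda\ne1$ an *inward excursion* if $\lambda<1/2$ somewhere in it, and an *outward excursion* if $\lambda>2$ somewhere in it. Since $\limsup\lambda=\infty$, there are infinitely many of each kind. By continuity, only finitely many meet a bounded time interval. We consider late ones only.

The inner chart of $\rho$ gives a bounded function $\psi_1(t)$ that is nonincreasing on intervals where $\lambda\le2$. The outer chart gives a bounded function $\psi_2(t)$ that is nonincreasing on intervals where $\lambda\ge1/2$. Both are nonincreasing between consecutive excursions. By (3.7) and (4.3), $\psi_1$ drops by at least $1/2$ on each inward excursion.

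For outward excursions, regard $\lambda$ as a function of $(a,r)$, and let $D_i=\partial_t+W_i\cdot\nabla_{(y,r)}$ for the outer chart. There is a fixed interval $[\lambda_1,\lambda_2]\subset(1,2)$ such that each $D_i\lambda$ has constant sign for $\mathfrak p$-generic $a$ and $\lambda\in[\lambda_1,\lambda_2]$. To find it, decompose into cells in the coordinates $(a,\lambda)$, and avoid the limits of the finitely many bounding functions. In this region, $r|\nabla_{(y,r)}\lambda|\le3$.

If the index changes during an outward excursion, $\psi_2$ drops by at least $1$. If it stays equal to $i$, the excursion crosses $[\lambda_1,\lambda_2]$ in both directions, so on one of the crossings
$$\lambda_2-\lambda_1\le\int|\dot\lambda-D_i\lambda|\,dt\le3\int\frac{|(\dot y,\dot r)-W_i|}{r}\,dt.$$
By (3.7), there is therefore a $\kappa>0$ such that on every late excursion one of $\psi_1,\psi_2$ drops by at least $\kappa$.

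At the endpoints of an excursion, $\lambda=1$. By (4.3), both charts then have the same energy $C=F+\rho\,s_t\cdot w$. At these times $\psi_j=P_j(a(t),C)$, where $P_1,P_2$ are bounded, definable and nondecreasing in $C$.

For real numbers $\alpha_1,\alpha_2$, the sets
$$\{c:P_1(a,c)>\alpha_1\},\qquad\{c:P_2(a,c)>\alpha_2\}$$
are upward closed, so one contains the other. Since $\mathfrak p$ is an ultrafilter, the same inclusion holds at $a=a(t)$ for all large $t$. Apply this to all $\alpha_1,\alpha_2$ in a finite grid of mesh $\kappa/4$ covering the ranges of $P_1,P_2$. If one $\psi_j$ dropped by $\kappa$ between the endpoints of a late excursion while the other rose by $\kappa/2$, one of these inclusions would fail.

Hence $\psi_1+\psi_2$ drops by at least $\kappa/2$ across each late excursion, and does not increase between them. This contradicts its boundedness.

*Step 6: proof of (4.5) if $\mathcal R=\emptyset$.* Now $\rho_1=0$. Shrink the band so that each $\partial_rc_i$ has constant sign on it. If (4.5) fails, there is an arbitrarily late interval $(t_1,t_2)$ on which $r>0$, with $r(t_1)=r(t_2)=0$. The index equals some $i$ near $t_1$ and some $j\le i$ near $t_2$.

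The last component of $W_i$ is $-\partial_rc_i$. So (3.7) gives
$$\int_{t_1}^{t_2}\frac{|\dot r+\partial_rc_{i(t)}|}{r}\,dt<\infty.$$
Since $\log r\to-\infty$ at both ends, we must have $\partial_rc_i<0<\partial_rc_j$.

Fix $a=a(t_1)$. By Proposition 3.3(i) and the continuity of $F$, both $c_i(a,r)$ and $c_j(a,r)$ tend to $F(t_1,x(t_1))$ as $r\downarrow0$. Hence $c_i(a,r)<c_j(a,r)$ for small $r>0$, contradicting $j\le i$. □

**THEOREM 4.1** *Let $F$ be locally Lipschitz and $X$ closed, both definable in a polynomially bounded o-minimal structure. Then every trajectory of (1.1), bounded or not, is non-oscillating. Moreover, eventually $\dot x=V(t,x)$ for a definable map $V$, and $h(t,x(t))$ is eventually monotone for every definable real function $h$ defined along the trajectory.*

*Proof.* Let $Y$ be a moving set of dimension $k_0$ that eventually contains the trajectory, restricted to large $t$. For definable $S$, the boundary of $S\cap Y$ relative to $Y$ has, for large $t$, slices that are empty or of dimension less than $k_0$. By Proposition 4.1, the trajectory eventually avoids their closures. Connectedness gives non-oscillation.

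Now let $Y\subset O\cap(R\times X)$ be a $C^1$ cell of least dimension that eventually contains $(t,x(t))$, chosen so that $F|_Y$ is $C^1$. By definable choice and Proposition 2.1, outside a lower-dimensional subset of $Y$, every element of $\Lambda(t,x)$ restricts to $d(F|_Y)$ on the tangent space of $Y$. The trajectory eventually avoids that subset.

At each remaining point, there is at most one $v$ such that $(1,v)$ is tangent to $Y$ and $(\tau,-v)\in\Lambda(t,x)$ for some $\tau$. Indeed, for two such vectors, the covectors agree on $(0,v-v')$, which gives $|v-v'|^2=0$. Hence $\dot x=V(t,x)$ for almost all large $t$, with $V$ definable.

Pass to a subcell, still containing the tail of the trajectory, on which $V$ and $h$ are $C^1$. The equation then holds for all large $t$. The derivative of $h(t,x(t))$ is the definable function $dh(1,V)$, whose sign is eventually constant. □

**COROLLARY 4.1** *Under the same assumptions, every trajectory either converges with finite length, or satisfies $|x(t)|\to\infty$ with $x(t)/|x(t)|$ convergent. Unless it is eventually constant, the unit tangents $\dot x/|\dot x|$ and the secants $(x-\bar x)/|x-\bar x|$ from any fixed point $\bar x$ converge, and they have finite length for large $t$.*

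*Proof.* Every coordinate of these maps is eventually monotone. □

**REMARK 4.1** *1. A definable change of time preserves the form of (1.1), so the theorem also applies as $t$ tends to a finite blow-up time. Potentials $F(e^t,x)$ are covered by the substitution $t'=e^t$.*

*2. Definability in $t$ cannot be replaced by monotonicity of the parameters. Let $F=d_+(t)(x-1)^2+d_-(t)(x+1)^2$ with the increasing weights $d_\pm=e^{2t}(2\pm\sin t)$. Then $\dot x=-8e^{2t}(x-\frac12\sin t)$, so $x(t)-\frac12\sin t\to0$.*

## 5. Approximate KKT Conditions and Nonlinear Lagrangians

Consider the problem
$$\text{(P)}\qquad\inf f(x)\quad\text{s.t.}\quad x\in X,\quad g_j(x)\le0,\quad j=1,\dots,m,$$
where $f,g_j:R^n\to R$ are locally Lipschitz and definable. As in [8], assume that $f_0=\inf_Xf>0$.

Theorem 4.1 applies to $F(t,x)=L(x,d(t))$ for every nonlinear Lagrangian
$$L(x,d)=p(f(x),d_1g_1(x),\dots,d_mg_m(x))$$
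with $p$ locally Lipschitz and definable, and every definable schedule $d(t)$. We work out the case used in [8, Proposition 4.5], namely $L=[f^\alpha+\sum_j(d_jg_j^+)^\alpha]^{1/\alpha}$, with $\alpha>1$ rational. Taking $d_j=t^{1/\alpha}$ and descending on $L^\alpha$, put
$$F(t,x)=f(x)^\alpha+t\sum_jg_j^+(x)^\alpha,\qquad \mu_j(t)=t\Big(\frac{g_j^+(x(t))}{f(x(t))}\Big)^{\alpha-1}.\tag{5.1}$$

**THEOREM 5.1** *There is an $\epsilon_0>0$, depending only on (P) and $\alpha$, with the following property. Let $x(t)$ be a trajectory for (5.1), with $t_0>0$ and $F(t_0,x(t_0))<\epsilon_0t_0$. This holds, in particular, for any feasible starting point once $t_0$ is large enough. Then there are a fixed index set $J$ and a function $\epsilon(t)\to0$ such that, for all large $t$,*

*(i) $0<g_j(x(t))\le\epsilon(t)$ and $\mu_j(t)>0$ for $j\in J$, while $g_j(x(t))\le0$ and $\mu_j(t)=0$ for $j\notin J$;*

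*(ii) $\operatorname{dist}\big(0,\ \partial f(x(t))+\sum_{j\in J}\mu_j(t)\partial g_j(x(t))+N_X^C(x(t))\big)\le\epsilon(t)$;*

*(iii) $f(x(t))$, each $g_j(x(t))$ and each $\mu_j(t)$ are monotone.*

*Moreover, $(1,\mu(t))/(1+\sum_j\mu_j(t))$ converges. Either $x(t)$ converges to a feasible point, or $|x(t)|\to\infty$ and $x(t)/|x(t)|$ converges.*

*Proof.* Put $E=F/t$ and
$$\Xi(t,c)=\inf\big\{|E(t,x)-c|+(1+|x|)|\xi|/t:\ x\in X,\ (\tau,\xi)\in\Lambda(t,x)\big\}.$$
We first show that the definable set $K=\{c:\Xi(t,c)\to0\text{ as }t\to\infty\}$ is finite. This is a version of the finiteness of asymptotic critical values; compare [10, Section 5].

Suppose that $K$ contains an interval. Choose definable $x(t,c),\xi(t,c)$ at which the expression being minimized has a value $e(t,c)\le\Xi(t,c)+1/t$. By cell decomposition and Proposition 2.2(i), there is a nondegenerate subinterval $[c',c'']$ on which, for large $t$, the map $x(t,\cdot)$ is $C^1$, $|x_c|\le M|x|$, and $e(t,\cdot)$ is monotone. Thus $e\to0$ uniformly there. By Proposition 2.1,
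$$|E(t,x(t,c''))-E(t,x(t,c'))|\le\int_{c'}^{c''}\frac{|\xi||x_c|}{t}\,dc\to0.$$
But the left side tends to $c''-c'>0$. So $K$ is finite. Choose $\epsilon_0$ with $K\cap(0,\epsilon_0)=\emptyset$.

Along a trajectory, Proposition 2.1 gives
$$\frac d{dt}E=-\frac{|\dot x|^2}{t}-\frac{f^\alpha}{t^2}.\tag{5.2}$$
Hence $E$ decreases to some $c\in[0,\epsilon_0)$, and $\int|\dot x|^2dt/t<\infty$. By Theorem 4.1, $|\dot x|$ has a limit, which must be zero. It follows that $|x(t)|=o(t)$, and taking $\xi=-\dot x$ shows that $c\in K$. Therefore $c=0$, and $g_j^+(x(t))\to0$.

Clarke's sum and chain rules give
$$-\dot x\in\alpha f^{\alpha-1}\Big(\partial f+\sum_j\mu_j\partial g_j\Big)+N_X^C(x)$$
almost everywhere. Since eventually $\dot x=V(t,x)$, this is a definable condition on $(t,x(t))$, so it holds for all large $t$. The distance in (ii) is thus at most $|\dot x|/(\alpha f_0^{\alpha-1})$, which tends to zero. The other assertions follow from Theorem 4.1 and Corollary 4.1. □

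**REMARK 5.1** *1. If $X$ is convex and $x(t)\to\bar x$, the limit of the normalized multipliers is a Fritz John vector at $\bar x$. If its first entry is positive, then $\mu(t)$ itself converges to a KKT multiplier, even when such multipliers are not unique.*

*2. For $X=R^n$, trajectories exist from every starting point. The right side of (1.1) is upper semicontinuous with compact convex values, and (5.2) excludes blow-up in finite time.*

*3. Escape does occur. The program $\inf\{1+x_1^2:1-x_1x_2\le0\}$ has no Fritz John point, so every trajectory in Theorem 5.1 tends to infinity in a definite direction.*

## 6. Conclusions

For locally Lipschitz potentials definable in a polynomially bounded o-minimal structure, dependence on time cannot make a subgradient trajectory oscillate, whether or not it is bounded. For feasible programs with such data, the nonlinear Lagrangian trajectories of Theorem 5.1 satisfy approximate KKT conditions of vanishing tolerance, with a stable set of violated constraints and monotone multipliers. These results concern continuous time and stationarity, and do not assert global optimality. Discrete iterations and structures containing the exponential function are not covered.
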